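# Posterior Model Consistency for Every Design: The Critical Number of Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective Bayesian variable selection commonly combines the hierarchical uniform prior on models with a $g$-prior, the Zellner–Siow prior or the intrinsic prior on their parameters. We determine how fast the number $k$ of potential regressors can grow before these procedures lose posterior model consistency, when all models with at most $n/r$ regressors, $r>1$, are entertained.

For $k=n^b$, the critical exponent is $\max\{2,r\}$ for the $g$-prior with $g=n$ and for the Zellner–Siow prior, and $\max\{2,(r+1)/2\}$ for the intrinsic prior. Below it, consistency under the null model holds for every design on which the priors are defined, however collinear. Above it, consistency fails for independent Gaussian regressors. Given pure noise, the null model then has posterior probability of order $1/n$, and we find the limiting posterior law of the model size.

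For $r<2$, or $r<3$ in the intrinsic case, the transition occurs exactly at the order $k\asymp n^2/\log n$. Under an identifiable nonnull model of fixed size, consistency holds for every $b$.

## 1. Introduction

In genomics and other applications of regression, the potential regressors far outnumber the observations. A usual objective Bayesian analysis gives equal prior probability to each model size and shares it equally among the models of that size. This hierarchical uniform prior is meant to correct for multiplicity (Scott and Berger, 2010). We ask how many regressors it can absorb before the posterior mistakes noise for signal.

Moreno, Girón and Casella (2015) studied this question for three Bayes factors and $k=O(n^b)$. From asymptotic approximations to the individual Bayes factors, they concluded that Bernoulli model priors lose consistency at $b=1/2$, whereas the hierarchical uniform prior keeps it throughout the range $b\le1$ that they examined. They did not locate the point at which the latter prior fails.

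Results for $k\gg n$ usually suppress the large models in one of two ways. The first is to restrict the model size, to a constant in Chen and Chen (2008) and to $o(n)$ in Rossell (2022). The second is to charge each regressor an additional power of $k$, under eigenvalue or compatibility conditions on the design (Narisetty and He, 2014; Castillo, Schmidt-Hieber and van der Vaart, 2015; Yang, Wainwright and Jordan, 2016). For $k<n$, Yang and Womack (2019) use a Poisson prior on the size.

The hierarchical uniform prior is nevertheless used with $k\gg n$ (Berger et al., 2016). Berger, García-Donato and Pericchi (2026) regard the stronger penalties as too severe to be objective, but they also report that this prior can favor very large models.

Models of size proportional to $n$ cannot be discarded one at a time, because some of them may fit pure noise almost perfectly. What matters is the average of their Bayes factors. This average has expectation one under the null model, and its typical value depends on the whole geometry of the design.

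The closest ideas come from signal detection. The scale $k=n^2$ appears in Ingster, Tsybakov and Verzelen (2010) for designs with independent entries, and Arias-Castro, Candès and Plan (2011) treat weakly correlated designs. Our exponents correspond to the boundary found by Cai, Jeng and Jin (2011) for heteroscedastic mixtures of independent normal variables. The main point of this paper is that the consistency half of that boundary needs no independence, incoherence or eigenvalue condition.

### 1.1 Notation

The data satisfy $\mathbf y=\beta_0\mathbf 1_n+\mathbf X\boldsymbol\beta+\sigma\boldsymbol\varepsilon$, with $\boldsymbol\varepsilon\sim N_n(0,I)$ and $\mathbf X$ of dimensions $n\times k$. A model is a set $M\subseteq\{1,\dots,k\}$ of regressors, $\mathfrak M_j$ is the class of models of size $j$, and $M_0=\emptyset$. We fix $r>1$ and entertain the models of size at most
$$m=\min\{k,\lfloor n/r\rfloor\}.$$

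Put $N=n-1$ and identify the centered vectors of $\mathbb R^n$ with $\mathbb R^N$. Let $u_1,\dots,u_k$ be the centered regressors and $z$ the centered response scaled to unit length. Let $H_M$ be the projection onto the span of $\{u_l:l\in M\}$. Then $\mathcal B_M=1-z'H_Mz$ is the ratio of the residual sums of squares of $M$ and $M_0$.

A design is *admissible* if any $m$ of the $u_l$ are linearly independent, which is just what is needed to define the priors. The *Gaussian design* has independent $N(0,1)$ entries, independent of $\boldsymbol\varepsilon$. It is admissible almost surely.

A model is *large* if its size exceeds $j_0=n/\log^2n$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly over the designs and indices under discussion. The letters $c,C$ denote positive constants that may change from line to line. Inequalities are asserted for large $n$.

### 1.2 Summary

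Section 2 defines posterior model consistency, and Section 3 describes the priors and Bayes factors. Section 4 proves consistency for every design below the critical rate. Section 5 shows that the rate is sharp and describes the posterior beyond it. Section 6 collects the conclusions. The lemmas are proved in the Appendices.

## 2. Posterior Model Consistency

Let $B_M$ be the Bayes factor of $M$ against $M_0$, and let $\pi$ be the model prior. The true model $M_t$ has a fixed size $t\ge0$.

**Definition.** Posterior model consistency holds under $M_t$ if $\Pr(M_t\mid\mathbf y,\mathbf X)\to1$ in probability when sampling from $M_t$.

Equivalently, the posterior odds
$$\mathcal O_t=\sum_{M\ne M_t}\frac{\pi(M)B_M}{\pi(M_t)B_{M_t}}$$
tend to zero in probability.

Let $\mu$ be the centered mean of $\mathbf y$, and let $\delta_n(M)=|(I-H_M)\mu|^2/(2n\sigma^2)$ be the pseudo-distance from $M_t$ to $M$ used by Moreno, Girón and Casella (2015). We call a nonnull $M_t$ *identifiable* if $\delta_n(M_0)$ is bounded and, for each fixed $K$,
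$$\liminf_{n\to\infty}\ \min\{\delta_n(M):M\not\supseteq M_t,\ |M|\le K\}>0.$$
Only competitors of bounded size enter this condition. Under $M_0$ we assume nothing beyond admissibility.

## 3. Priors and Bayes Factors

### 3.1 Priors for Models

For $a\ge0$, let
$$\pi_a(M)\propto(j+1)^{-a}\binom kj^{-1},\qquad M\in\mathfrak M_j,\quad 0\le j\le m.$$
The hierarchical uniform prior is $\pi_0$. The harmonic prior, one of those recommended by Berger, García-Donato and Pericchi (2026), is $\pi_1$. If $\bar B_j$ is the average of $B_M$ over $\mathfrak M_j$, then
$$\mathcal O_0=\sum_{j=1}^m(j+1)^{-a}\bar B_j.\tag{1}$$

### 3.2 Bayes Factors

For $M\in\mathfrak M_j$, put
$$B_M(g)=\frac{(1+g)^{(N-j)/2}}{(1+g\mathcal B_M)^{N/2}},\qquad B_M=\int B_M(g)\,G_j(dg).\tag{2}$$
We consider the Bayes factors $B^{g=n}$, $B^{\rm Mix}$ (Zellner–Siow) and $B^{\rm IP}$ (intrinsic). For these, $G_j$ is the law of
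$$n,\qquad \frac n{\chi^2_1},\qquad \frac n{(j+2)\sin^2\varphi},$$
respectively, with $\varphi$ uniform on $(0,\pi/2)$. Substitution gives formulas (2)–(4) of Moreno, Girón and Casella (2015). For the intrinsic prior as a mixture of $g$-priors, see Womack, León-Novelo and Casella (2014).

### 3.3 Bayes Factors as Densities

Write $x=j/N$ and define
$$\tau=\frac g{1+gx},\qquad \Sigma=\frac{I+gH_M}{1+gx}=I+\tau(H_M-xI),$$
$$\lambda=\lambda(j,g)=\frac{1+g}{1+gx}=1+\Big(\frac1x-1\Big)\frac{gx}{1+gx}.\tag{3}$$
The matrix $\Sigma$ has trace $N$ and largest eigenvalue $\lambda\in[1,1/x]$. Moreover,
$$\lambda\ge\tau\ge 1/(3x)\qquad\text{if }gx\ge1/2.\tag{4}$$

Under $M_0$, $z$ has the uniform law $P$ on the sphere. Let $Q_{M,g}$ be the law of $Y/|Y|$ for $Y\sim N(0,\Sigma)$. Its density with respect to $P$ is $(\det\Sigma)^{-1/2}(z'\Sigma^{-1}z)^{-N/2}=B_M(g)$. Hence, if $Q_{j,g}$ and $\bar B_j(g)$ denote averages over $\mathfrak M_j$, every set $\mathcal R$ satisfies
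$$E_P[\bar B_j;\,z\notin\mathcal R]=\int Q_{j,g}(\mathcal R^c)\,G_j(dg).\tag{5}$$
As in Schwartz (1965), a good test therefore bounds the posterior odds. The test is only a tool of the proof and need not be computed.

For large models $\lambda\le\log^2n$, so Bernstein's inequality gives
$$\big|N/|Y|^2-1\big|\le n^{-1/3}\quad\text{outside an event of negligible probability.}\tag{6}$$
The same holds for $Y\sim N(0,I)$.

Finally, define
$$\lambda^*=\begin{cases}r,&\text{for }B^{g=n}\text{ and }B^{\rm Mix},\\ (r+1)/2,&\text{for }B^{\rm IP}.\end{cases}$$
Uniformly over large models, outside a set of negligible $G_j$-probability,
$$gx\ge1/2\quad\text{and}\quad\lambda\ge\lambda^*-o(1).\tag{7}$$
This follows from (3). For the first two priors $g\ge\sqrt n$ outside such a set, and for the third $gx\ge j/(j+2)$.

## 4. Posterior Model Consistency for Every Design

**Theorem 1.** *For every $r>1$ there is $c_r>0$ with the following property. Take any of the three Bayes factors, any prior $\pi_a$ with $a\ge0$, and any sequence of admissible designs.*

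*(i) Posterior model consistency holds under $M_0$ if*
$$k\le c_r\,\frac{n^2}{\log n},\qquad\text{or if}\qquad k=O(n^b)\ \text{ for some }b<\lambda^*.$$

*(ii) It holds under every identifiable nonnull $M_t$ if $k=O(n^b)$ for some $b<\infty$.*

*In both cases $1-\Pr(M_t\mid\mathbf y,\mathbf X)=O_P(\sqrt{\log n/n})$.*

The first lemma reduces the problem to the large models under $M_0$.

**Lemma 1.** *Let $k=O(n^b)$. Under $M_0$, uniformly over admissible designs, $\sum_{1\le j\le \min(j_0,m)}\bar B_j=O_P(\sqrt{\log n/n})$. Under an identifiable nonnull $M_t$, $\mathcal O_t=O_P(\sqrt{\log n/n})$.*

*Proof.* See Appendix A. ∎

The next lemma is what allows an arbitrary design. It replaces the regressors by well-spread unit vectors, each of which lies almost in the span of a typical large model containing the corresponding regressor. The construction is a regularized form of the rescaling of Barthe (1998) and Forster (2002). Put
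$$h=n/\log^5n,\qquad \epsilon=1/\log n.$$

**Lemma 2.** *Let $k=O(n^b)$ and $m>j_0$. For every admissible design there are unit vectors $v_1,\dots,v_k$ with*
$$\Omega:=\frac1k\sum_lv_lv_l'\preceq \frac Ih$$
*and the following property. Let $j_0<j\le m$. Draw $M$ uniformly from $\mathfrak M_j$, or include each index independently with probability $j/k$. Outside an event of negligible probability,*
$$\max_{l\in M}|(I-H_M)v_l|^2\le\epsilon,\qquad \sum_{l\in M}v_lv_l'\preceq\frac{2j}h\,I.\tag{8}$$

*Proof.* See Appendix B. ∎

We build two tests from these vectors. The first accounts for the exponent $\lambda^*$.

**Lemma 3.** *Let $k=O(n^b)$, $m>j_0$ and $\eta>0$. For every admissible design there is a set $\mathcal R_0$ with $P(\mathcal R_0)=O(n^{-\eta/2})$ such that $Q_{j,g}(\mathcal R_0^c)$ is negligible whenever $j_0<j\le m$ and $\lambda\ge b+\eta$.*

*Proof.* Take
$$\mathcal R_0=\Big\{z:\sqrt N\max_lv_l'z>\sqrt{(2b+\eta)\log n}\Big\}.$$
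The bound $P(v'z>s)\le e^{-Ns^2/2}$, valid for unit $v$, proves the first assertion.

Let $M$ satisfy (8). For each $l\in M$, at most $2j/(h\epsilon^2)$ indices $i\in M$ have $|v_i'v_l|>\epsilon$. Greedy selection therefore gives $J\subseteq M$ with $|J|\ge h\epsilon^2/2=n^{1-o(1)}$ and $|v_i'v_l|\le\epsilon$ for distinct $i,l\in J$.

Since $\Sigma=\lambda\{I-\frac g{1+g}(I-H_M)\}$, the variables $v_l'Y$, $l\in J$, have variances at least $\lambda(1-\epsilon)$ and correlations at most $3\epsilon$. By Slepian's inequality, the maximum of their standardized versions stochastically dominates
$$\sqrt{3\epsilon}\,Z_0+\sqrt{1-3\epsilon}\,\max_{l\in J}Z_l,$$
where the $Z_l$ are independent standard normal variables. For each fixed $\delta>0$, this exceeds $(1-\delta)\sqrt{2\log n}$ except with negligible probability. Take $\delta$ small, and use $2\lambda\ge2b+2\eta$ and (6). ∎

The second test is a weighted sum of Hermite polynomials. It accounts for the exponent 2.

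**Lemma 4.** *There is $c_r\in(0,1]$ such that the following holds if $k\le c_rn^2/\log n$ and $N/9\le j\le m$. For every admissible design there is a set $\mathcal R_j$ with*
$$P(\mathcal R_j)+Q_{j,g}(\mathcal R_j^c)\le Cn^{-3}$$
*for all $g$ such that $gx\ge1/2$ and $\lambda\le3$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 1.* Lemma 1 gives (ii). It also bounds the terms $j\le j_0$ of (1).

If $b<\lambda^*$, let $\mathcal R=\mathcal R_0$ with $\eta=(\lambda^*-b)/2$. If $k\le c_rn^2/\log n$, apply Lemma 3 with $b=2$ and $\eta=1$, and let $\mathcal R$ be the union of $\mathcal R_0$ and the sets of Lemma 4. By (4), the two lemmas together cover every large $j$ and every $g$ with $gx\ge1/2$.

In either case $P(\mathcal R)\to0$, while (5) and (7) give
$$E_P\Big[\sum_{j>j_0}\bar B_j;\ z\notin\mathcal R\Big]=O(n^{-2}).$$
Markov's inequality completes the proof. ∎

When $(n-k)/\log n\to\infty$ and the design has full rank, the theorem also holds for the complete class of $2^k$ models. Lemma 1 is unchanged. In (5), take $\mathcal R=\{\mathcal B_{\{1,\dots,k\}}\le\frac56(N-k)/N\}$. Both errors are negligible, since for $gx\ge1/2$ the residual sum of squares of $Y$ in the full model is at most $\frac23\chi^2_{N-k}$.

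Some restriction of this kind is needed even for $b=1$. If $k=n-1$, the full model has Bayes factor one, and the hierarchical uniform prior on all $2^k$ models gives $\Pr(M_0\mid\mathbf y,\mathbf X)\le1/2$.

## 5. Inconsistency Beyond the Critical Rate

For $0<x\le1/r$ and $b>2$, let
$$\psi_b(x)=\begin{cases}\mathbf 1\{x>1/b\},&\text{for }B^{g=n}\text{ and }B^{\rm Mix},\\ \Pr\{(b-1)\sin^2\varphi>1/x-b\},&\text{for }B^{\rm IP}.\end{cases}$$
By (3), for almost every $x$ this is the limit of $G_j(\lambda<b)$ as $j/n\to x$. Its integral over $(0,1/r)$ is positive exactly when $b>\lambda^*$.

**Theorem 2.** *Take the Gaussian design and the hierarchical uniform prior, and sample from $M_0$.*

*(i) If $\lambda^*<2$, there is $C_r<\infty$ such that $k\ge C_rn^2/\log n$ implies $\Pr(M_0\mid\mathbf y,\mathbf X)\to0$ in probability.*

*(ii) If $\log k/\log n\to b$ with $\max\{2,\lambda^*\}<b<\infty$, then, in probability,*
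$$n\Pr(M_0\mid\mathbf y,\mathbf X)\to\Big(\int_0^{1/r}\psi_b(x)\,dx\Big)^{-1},$$
*and the posterior law of $|M|/n$ converges weakly to the law on $(0,1/r)$ with density proportional to $\psi_b$.*

For example, let $r=2$, $k=n^4$ and $g=n$. Given pure noise, the null model has posterior probability about $4/n$, and the posterior model size is nearly uniform between $n/4$ and $n/2$.

Call $(j,g)$ *regular* if $j_0<j\le m$, $gx\ge1/2$ and $g\le n^{3/2}$. For all three priors this has $G_j$-probability $1-o(1)$, uniformly over large $j$.

**Lemma 5.** *Take the Gaussian design, sample from $M_0$, and fix $\eta>0$.*

*(i) There is $C$ such that $k\ge Cn^2/\log n$ implies $\Pr\{\bar B_j(g)<n^{-1/8}\}\to0$, uniformly over regular pairs with $\lambda\le2-\eta$.*

*(ii) If $\log k/\log n\to b\in(2,\infty)$, then $E|\bar B_j(g)-1|\to0$, uniformly over regular pairs with $\lambda\le b-\eta$.*

*Proof.* See Appendix D. ∎

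*Proof of Theorem 2.* Give a set $\mathcal D$ of pairs the mass $\sum_jG_j\{g:(j,g)\in\mathcal D\}$.

(i) For small $\eta$, the regular pairs with $\lambda\le2-\eta$ have mass at least $cn$. By Lemma 5(i) and Markov's inequality, those among them with $\bar B_j(g)<n^{-1/8}$ have mass $o_P(n)$. Thus $\mathcal O_0\ge cn^{7/8}$ with probability tending to one.

(ii) Put $x_0=1/(4b+4)$, so that $\psi_b$ vanishes on $(0,x_0]$. By Lemmas 1 and 3, together with (4), (5) and (7),
$$\sum_{1\le j\le x_0n}\bar B_j=o_P(1).\tag{9}$$
For $x_0\le x_1<x_2\le1/r$, split the pairs with $x_1n<j\le x_2n$ into three groups.

- Pairs with $\lambda\ge b+\eta$ contribute $o_P(1)$ to $\sum_j\bar B_j$, by Lemma 3 applied with exponent $b+\eta/2$.
- Regular pairs with $\lambda\le b-\eta$ contribute their mass plus $o_P(n)$, by Lemma 5(ii).
- The remaining pairs have expected contribution equal to their mass. Divided by $n$, this tends to zero as $n\to\infty$ and then $\eta\to0$.

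Consequently
$$\frac1n\sum_{x_1n<j\le x_2n}\bar B_j\to\int_{x_1}^{x_2}\psi_b(x)\,dx\tag{10}$$
in probability. Both assertions follow from (1), (9) and (10). ∎

These limits also show how much parsimony is needed to remove the transition.

**Corollary 1.** *The prior $\pi_a$ gives posterior model consistency under $M_0$ for all admissible designs and all polynomial rates of growth of $k$ if and only if $a>1$. For the harmonic prior, in the setting of Theorem 2(ii),*
$$\Pr(M_0\mid\mathbf y,\mathbf X)\to\Big(1+\int_0^{1/r}\frac{\psi_b(x)}x\,dx\Big)^{-1}$$
*in probability. For $B^{g=n}$ and $B^{\rm Mix}$ this limit is $1/\{1+\log(b/r)\}$.*

*Proof.* If $a>1$, the large models contribute at most $\sum_{j>j_0}j^{-a}\to0$ to the expectation of (1), and Lemma 1 handles the rest. If $a\le1$, (9) and (10) give $n^{a-1}\mathcal O_0\to\int_0^{1/r}x^{-a}\psi_b(x)\,dx>0$. ∎

## 6. Concluding Remarks

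Table 1 summarizes the results for the hierarchical uniform prior.

**Table 1.** *Posterior model consistency under $M_0$, for models of size at most $n/r$. Conditions on $b$ refer to $k=n^{b+o(1)}$.*

| Bayes factor | Range of $r$ | Consistent for every admissible design | Inconsistent for the Gaussian design |
|---|---|---|---|
| $B^{g=n}$, $B^{\rm Mix}$ | $1<r<2$ | $k\le c_rn^2/\log n$ | $k\ge C_rn^2/\log n$ |
| $B^{g=n}$, $B^{\rm Mix}$ | $r\ge2$ | $b<r$ | $b>r$ |
| $B^{\rm IP}$ | $1<r<3$ | $k\le c_rn^2/\log n$ | $k\ge C_rn^2/\log n$ |
| $B^{\rm IP}$ | $r\ge3$ | $b<(r+1)/2$ | $b>(r+1)/2$ |

The multiplicity correction thus works well beyond $k=n$, and collinearity cannot lower its critical rate. In this sense independent regressors are the least favorable ones.

For $b>2$, the table tells the analyst how large a model may be entertained. The size should be kept below a fraction $1/b$ of $n$ for $B^{g=n}$ and $B^{\rm Mix}$, and below a fraction $1/(2b-1)$ for $B^{\rm IP}$. By this criterion the intrinsic prior is the least tolerant of the three, although Moreno, Girón and Casella (2015) found it the best in pairwise comparisons. The harmonic prior makes the failure less severe but has the same critical exponent. Any power $a>1$ removes the failure.

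We have not matched the constants $c_r$ and $C_r$, nor resolved the boundary $b=\lambda^*\ge2$. True models of growing dimension are not treated. Theorem 2 concerns posterior probabilities and makes no claim about the posterior mode.

## Appendix A: Proof of Lemma 1

**1. Bounds on Bayes factors.** For all three priors, $\int g^{-j/2}G_j(dg)\le(Cj/n)^{j/2}$. Since $1+g\mathcal B_M\ge(1+g)\mathcal B_M$,
$$B_M\le(Cj/n)^{j/2}\,\mathcal B_M^{-N/2},\qquad M\in\mathfrak M_j,\tag{11}$$
where the first factor is one for $j=0$.

With probability tending to one, $\mathcal B_{M_t}\ge c$, because $\delta_n(M_0)$ is bounded. Also $G_t([n/2,2n])\ge c$. On that interval,
$$(1+g\mathcal B_{M_t})^{N/2}\le\{(1+g)\mathcal B_{M_t}\}^{N/2}\exp(1/\mathcal B_{M_t}).$$
Hence, with probability tending to one,
$$B_{M_t}\ge c\,n^{-t/2}\,\mathcal B_{M_t}^{-N/2}.\tag{12}$$

**2. Truncation.** Let $S$ be disjoint from $M_t$, with $1\le s=|S|\le j_0$. Put $U_S=\mathcal B_{M_t\cup S}/\mathcal B_{M_t}$. Then $1-U_S$ has the $\operatorname{Beta}(s/2,(N-t-s)/2)$ law, whose density is at most
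$$(Cn/s)^{s/2}\,w^{s/2-1}(1-w)^{(N-t-s)/2-1}.$$
Set $w_s=8(b+1)s\log n/n$, which is at most $1/2$. Bounding the last factor by $e^{-nw/4}$ gives $\Pr(1-U_S>w_s)\le C^sn^{-(b+1)s}$. There are at most $k^s$ sets of size $s$. So, with probability tending to one, $1-U_S\le w_s$ for all these $S$. Direct integration also gives
$$E[U_S^{-N/2};\,1-U_S\le w_s]\le(C\log n)^{s/2}.\tag{13}$$
Let $\mathcal E$ be the intersection of this event with (12).

**3. Models that are not large.** Fix $M'\subseteq M_t$ of size $t'$, and consider the models $M=M'\cup S$ of size $j=t'+s$. Their total prior odds against $M_t$ are at most
$$C\binom{k-t'}{s}\binom kt\Big/\binom kj=C\binom j{t'}\binom kt\Big/\binom k{t'}\le C2^jk^{t-t'}.$$
Since $\mathcal B_M\ge\mathcal B_{M_t}U_S$, (11)–(13) bound the expectation on $\mathcal E$ of their contribution to $\mathcal O_t$ by
$$(k\sqrt n)^{t-t'}\,(Cs\log n/n)^{s/2}.$$
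For $s\le j_0$, successive terms have ratio at most $1/2$. Thus the models with $M'=M_t$ contribute $O_P(\sqrt{\log n/n})$. This proves the assertion for $M_0$.

If $M'\ne M_t$, the terms with $s\ge s_0$ contribute $O_P(1/n)$ for a fixed integer $s_0>(2b+1)t+2$. The remaining models have bounded size and do not contain $M_t$. There are polynomially many of them, so normal and chi-squared tail bounds give, uniformly over these models,
$$\mathcal B_M/\mathcal B_{M_t}=1+2\delta_n(M)+o_P(1).$$
By identifiability, (11) and (12), their total contribution is exponentially small with probability tending to one.

**4. Large models when $t\ge1$.** Let $e=\mu/|\mu|$ and $R^2\sim\chi^2_N$. The true density $f$ of $z$ with respect to $P$ satisfies
$$f(z)=E_R\exp\Big(\frac{R\,z'\mu}\sigma-\frac{|\mu|^2}{2\sigma^2}\Big)\le E_R\,e^{R^2(z'e)^2/2}=\{1-(z'e)^2\}^{-N/2}\le\mathcal B_{M_t}^{-N/2}.$$
So (12) implies $B_{M_t}\ge cn^{-t/2}f(z)$.

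For small $c'>0$, the set $\mathcal C=\{(z'e)^2\ge c'\}$ has true probability tending to one. For a large model, $e'Y$ has variance at most $\log^2n$. By (6), $Q_{M,g}(\mathcal C)$ is therefore negligible, uniformly in $g$. Hence
$$E[\bar B_j/f;\,\mathcal C]=\int Q_{j,g}(\mathcal C)\,G_j(dg)$$
is negligible. Multiplying by $Ck^tn^{t/2}$ and summing over $j$ finishes the proof. ∎

## Appendix B: Proof of Lemma 2

We use the matrix Chernoff inequalities (Tropp, 2012, Theorem 1.1). Let $W$ be a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $L$.

- If $EW\succeq\nu I$, then $W\succeq\nu I/2$ except with probability at most $Ne^{-\nu/(8L)}$.
- If $EW\preceq\nu I$, then $W\preceq2\nu I$ except with probability at most $Ne^{-\nu/(3L)}$.

**1. Construction.** For $s\in\mathbb R^k$, put
$$\Xi(s)=\log\det\Big(I+\sum_le^{s_l}u_lu_l'\Big)-\frac hk\sum_ls_l.$$
By the Cauchy–Binet formula, the determinant is the sum over all $S$ of $\exp(\sum_{l\in S}s_l)$ times the Gram determinant of $\{u_l:l\in S\}$. The latter is positive when $|S|\le m$. Also $\max_{|S|\le m}\sum_{l\in S}s_l\ge(m/k)\sum_ls_l^+$. Hence, up to an additive constant depending on the design,
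$$\Xi(s)\ge\frac{m-h}k\sum_ls_l^++\frac hk\sum_ls_l^-.$$
Since $m>h$, $\Xi$ has a minimizer.

At the minimizer, put $w_l=e^{s_l/2}u_l$ and $V=\sum_lw_lw_l'$. Stationarity reads $w_l'(I+V)^{-1}w_l=h/k$. Thus
$$v_l=\sqrt{k/h}\,(I+V)^{-1/2}w_l$$
are unit vectors, and $\Omega=h^{-1}V(I+V)^{-1}\preceq I/h$.

**2. Independent inclusion.** Let $p=j/k$ and $D=(V+\epsilon I)^{-1/2}$. The matrix
$$\epsilon D^2+p^{-1}\sum_{l\in M}Dw_lw_l'D$$
has mean $I$. Its random summands have norm at most $h/(\epsilon j)\le1/\log^2n$. The deterministic summand can be cut into equal pieces obeying the same bound. So, except with negligible probability,
$$\epsilon I+p^{-1}\sum_{l\in M}w_lw_l'\succeq\tfrac12(V+\epsilon I).$$
Multiplying on both sides by $\Pi=I-H_M$ gives $\|\Pi V^{1/2}\|^2\le\epsilon$.

For $l\in M$ we have $\Pi(I+V)^{1/2}v_l=0$. Since $0\le\sqrt{1+w}-1\le\sqrt w$ for $w\ge0$,
$$|\Pi v_l|=\big|\Pi\{(I+V)^{1/2}-I\}v_l\big|\le\|\Pi V^{1/2}\|\le\sqrt\epsilon.$$
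This is the first part of (8). The second is the upper Chernoff inequality with $L=1$ and $\nu=j/h\ge\log^3n$.

**3. Uniform sampling.** Condition on $|M|=j$. This event has probability at least $1/(k+1)$, so negligible probabilities remain negligible. ∎

## Appendix C: Proof of Lemma 4

Put $\rho=(1+1/r)/2$, $c_0=(1-\rho)/8$ and $\kappa=n\log^7n$. Then $x\le\rho$ and $k\le n^2$. Write $\langle\cdot,\cdot\rangle$ for the trace inner product and $\|\cdot\|_F$ for the Euclidean norm of a matrix or tensor.

Steps 1–4 construct unit vectors $e_i$ and weights $a_i>0$. With $\gamma_{il}=e_i'e_l$ and $A=\sum_ia_i$, they satisfy
$$\max_i\sum_la_l\gamma_{il}^{20}\le1,\qquad\sum_ia_ie_ie_i'\preceq\kappa I,\tag{14}$$
and, for all but a fraction $e^{-\log^2n}$ of $\mathfrak M_j$,
$$F(M):=\sum_ia_i(e_i'H_Me_i-x)^{10}\ge F_0.\tag{15}$$
Here either $A=h$ and $F_0=c_1h$, or $A\le k$ and $F_0=c_1n$, where $c_1>0$ depends only on $r$. Steps 5 and 6 turn this into a test.

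**1. A coupling.** In Steps 1–4, let $M$ contain each index independently with probability $p=j/k$. Let $\iota_l$ be the indicator of $l\in M$, and put $\bar H=EH_M$.

Suppose that $\mathcal A$ contains a fraction at least $e^{-\log^2n}$ of $\mathfrak M_j$. We claim that $M$ can be coupled with a random $M'\in\mathcal A$ so that
$$E\|H_M-H_{M'}\|_F^2\le C\sqrt n\log n.\tag{16}$$

Add or delete uniformly chosen indices to turn $M$ into a uniform $M^*\in\mathfrak M_j$. Then $E|M\triangle M^*|\le\sqrt j$. Let $M'$ be an element of $\mathcal A$ nearest to $M^*$, and put $d=|M^*\triangle M'|$. Revealing the elements of $M^*$ in random order gives a martingale for $d$ with $j$ increments bounded by 2. Azuma's inequality yields
$$e^{-\log^2n}\le\Pr(d=0)\le e^{-(Ed)^2/(8j)},$$
so $Ed\le\sqrt{8j}\log n$. Finally,
$$\|H_M-H_{M'}\|_F^2\le\operatorname{tr}H_M+\operatorname{tr}H_{M'}-2\operatorname{tr}H_{M\cap M'}\le|M\triangle M'|.$$
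This proves (16).

**2. The case $\langle\Omega,\bar H\rangle\ge\rho+4c_0$.** Take $e_l=v_l$ and $a_l=h/k$. Lemma 2 gives (14).

Let $\mathcal A=\{M'\in\mathfrak M_j:\langle\Omega,H_{M'}\rangle\le\rho+2c_0\}$. If (16) applied to $\mathcal A$, then $\|\Omega\|_F^2\le1/h$ would give $2c_0\le(C\sqrt n\log n/h)^{1/2}\to0$. Hence $\mathcal A$ contains less than a fraction $e^{-\log^2n}$ of $\mathfrak M_j$. Outside $\mathcal A$, Jensen's inequality gives $F\ge(2c_0)^{10}h$.

**3. The opposite case: directions and weights.** Suppose $\langle\Omega,\bar H\rangle<\rho+4c_0=1-4c_0$. Put
$$W_l=E[H_M\mid l\in M]-\bar H.$$
Adding a regressor enlarges the span, so $0\preceq W_l\preceq I$. Since $p\ge1/k$, Lemma 2 gives $E[v_l'H_Mv_l\mid l\in M]=1-o(1)$, uniformly in $l$. Therefore
$$k^{-1}\sum_lv_l'W_lv_l\ge4c_0-o(1).$$

Let $J$ project onto the eigenvectors of $k^{-1}\sum_lW_lv_lv_l'W_l$ with eigenvalue at most $\log n/h$. That matrix has trace at most one, so $I-J$ has rank at most $h/\log n$. It follows that $k^{-1}\sum_l|(I-J)v_l|^2\le1/\log n$. Moreover,
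$$1\ge|JW_lv_l|\ge v_l'W_lv_l-|(I-J)v_l|.$$
Thus $\mathcal I=\{l:|JW_lv_l|\ge c_0\}$ has at least $c_0k$ elements.

For $l\in\mathcal I$, set $e_l=JW_lv_l/|JW_lv_l|$. Then $\sum_{\mathcal I}e_le_l'\preceq c_0^{-2}(k\log n/h)I\preceq\kappa I$. The Cauchy–Schwarz inequality and $Je_i=e_i$ give
$$e_i'W_le_i\ge(e_i'W_lv_l)^2\ge c_0^2\gamma_{il}^2,\qquad i,l\in\mathcal I.\tag{17}$$

Let $(a_i)_{i\in\mathcal I}$ minimize $\frac12\sum_{i,l}a_ia_l\gamma_{il}^{20}-\sum_ia_i$ over nonnegative weights. A minimizer exists because the coefficients are nonnegative and $\gamma_{ii}=1$. The optimality conditions state that
$$D_l:=\sum_ia_i\gamma_{il}^{20}\ge1\quad\text{for all }l\in\mathcal I,$$
with equality when $a_l>0$. In particular $a_l\le1$ and $A\le k$. The vectors with positive weight satisfy (14).

**4. The opposite case: proof of (15).** For $l\in\mathcal I$, put $\Theta_l=D_l^{-1}\sum_ia_i\gamma_{il}^{18}e_ie_i'$. Let
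$$\Theta=\sum_{l\in\mathcal I}(\iota_l-p)\Theta_l=\sum_ia_ib_ie_ie_i',\qquad b_i=\sum_{l\in\mathcal I}(\iota_l-p)\frac{\gamma_{il}^{18}}{D_l}.$$
By (17),
$$E\langle\Theta,H_M-xI\rangle=p\sum_{l\in\mathcal I}\langle\Theta_l,W_l\rangle\ge c_0^3\,j.\tag{18}$$

Hölder's inequality gives $\|\Theta_l\|_F\le\operatorname{tr}\Theta_l\le(A/D_l)^{1/10}\le n^{1/5}$. Hence $E\|\Theta\|_F^2\le n^{7/5}$.

The inequality of von Bahr and Esseen (1965) states that $E|\sum X_l|^s\le2\sum E|X_l|^s$ for independent centered variables and $1\le s\le2$. It gives
$$E\sum_ia_i|b_i|^{10/9}\le4p\sum_{l\in\mathcal I}D_l^{-1}\sum_ia_i\gamma_{il}^{20}\le4j.$$

Suppose that $\mathcal A=\{M'\in\mathfrak M_j:F(M')\le(c_0^3/8)^{10}j\}$ contains a fraction at least $e^{-\log^2n}$ of $\mathfrak M_j$, and use the coupling (16). Hölder's inequality gives
$$E\langle\Theta,H_{M'}-xI\rangle\le(4j)^{9/10}(c_0^3/8)\,j^{1/10}\le c_0^3j/2.$$
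The Cauchy–Schwarz inequality gives
$$E\langle\Theta,H_M-H_{M'}\rangle\le Cn^{19/20}\sqrt{\log n}=o(j).$$
These two bounds contradict (18). Since $j\ge N/9$, (15) holds with $F_0=c_1n$.

**5. A deviation bound.** Let $\mathrm{He}_d$ be the Hermite polynomials for the standard normal law, and define
$$T(y)=\frac1{19!!}\sum_ia_i\,\mathrm{He}_{20}(e_i'y).$$
Let $Y\sim N(0,\Gamma)$ with $\|\Gamma\|\le4$, and put $\zeta_i=e_i'\Gamma e_i-1$. Since $E\,\mathrm{He}_{2s}(e_i'Y)=(2s-1)!!\,\zeta_i^s$, the mean of $T(Y)$ is $F_\Gamma=\sum_ia_i\zeta_i^{10}$. Put $\bar F=F_\Gamma+n$. We show that, with probability at least $1-n^{-3}$,
$$|T(Y)-F_\Gamma|\le C\sqrt{A\log n}+n^{-1/50}\bar F,\tag{19}$$
where $C$ is absolute.

We use the following consequence of the theorem of Latała (2006); see Adamczak and Wolff (2015, Theorem 1.3). If $f$ is a polynomial of degree at most 20 in a standard normal vector and $\ell\ge2$, then
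$$\|f-Ef\|_{L^\ell}\le C\sum_{d=1}^{20}\Big(\sqrt\ell\,\|E\nabla^df\|_F+\ell^{10}\|E\nabla^df\|_*\Big).\tag{20}$$
Here $\|K\|_*\le\|K\|_F$ is the largest operator norm of a matrix obtained by splitting the indices of $K$ into two nonempty groups, and is zero for $d=1$.

Take $f(Z)=T(\Gamma^{1/2}Z)$. Its odd derivatives have mean zero. For $d=20-2s$ with $0\le s\le9$, $E\nabla^df$ is a constant multiple of the image under $(\Gamma^{1/2})^{\otimes d}$ of
$$K_s=\sum_ia_i\zeta_i^s\,e_i^{\otimes d}.$$
That map increases either norm by at most a factor $2^d$, so it suffices to bound the norms of $K_s$.

Let $\Psi_d$ be the matrix with columns $\sqrt{a_i}\,e_i^{\otimes d}$. Then $\|\Psi_d\|^2\le\max_i\sum_la_l|\gamma_{il}|^d$. Interpolating between $d=2$ and $d=20$ in (14) by Hölder's inequality gives
$$\|\Psi_d\|^2\le\kappa^{(20-d)/18}.$$
For $d=1$ the same bound follows directly from (14). Consequently
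$$\|K_0\|_F^2\le A,\qquad\|K_0\|_*\le\kappa^{5/9},\qquad\|K_s\|_F^2\le\kappa^{s/9}\sum_ia_i\zeta_i^{2s}.$$

Since $A\le\bar F^2$, Hölder's inequality bounds the last sum by $\bar F^{2-s/5}$ for $s\le5$. For $s\ge5$ it is at most $C\bar F$. Thus $\|K_s\|_F^2\le n^{-4/45+o(1)}\bar F^2$ for $1\le s\le8$.

For $s=9$, split the sum defining $K_9$ according to whether $|\zeta_i|\le n^{-1/20}$. The part with small $\zeta_i$ has squared norm at most $\kappa n^{-2/5}F_\Gamma$. The other indices have total weight at most $n^{1/2}F_\Gamma$. By Hölder's inequality and (14), the squared norm of their part is
$$\sum_{i,l}a_ia_l(\zeta_i\zeta_l)^9\gamma_{il}^2\le F_\Gamma^{9/5}\,(n^{1/2}F_\Gamma)^{1/10}\le n^{-1/20}\bar F^2.$$

So every norm in (20), other than the Euclidean norm arising from $K_0$, is at most $Cn^{-1/40}\bar F$. Markov's inequality with $\ell=3\log n$ proves (19).

**6. The test.** Let $M$ satisfy (15), and let $Y\sim N(0,\Sigma)$ with $gx\ge1/2$ and $\lambda\le3$. By (4), $1/3\le\tau\le3$. For $\Gamma=\omega\Sigma$ with $|\omega-1|\le n^{-1/3}$, Minkowski's inequality gives
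$$\big|F_\Gamma^{1/10}-\tau F(M)^{1/10}\big|\le3n^{-1/3}A^{1/10}=o(1).$$

Apply (19) at eleven equally spaced values of $\omega$ spanning this interval. The function $\omega\mapsto T(\sqrt\omega\,Y)-\tau^{10}F(M)$ is a polynomial of degree at most ten. By Lagrange interpolation, its largest absolute value on the interval is at most an absolute constant times the largest at these points.

By (6) we may therefore take $\omega=N/|Y|^2$. With $Q_{M,g}$-probability $1-O(n^{-3})$,
$$|T(\sqrt N z)-\tau^{10}F(M)|\le C_0\sqrt{A\log n}+o(F(M)),$$
where $C_0$ is absolute. The same argument with $\Sigma=I$ gives $|T(\sqrt Nz)|\le C_0\sqrt{A\log n}+o(F_0)$ with $P$-probability $1-O(n^{-3})$.

In Step 2, $\sqrt{A\log n}=o(F_0)$. In Steps 3 and 4, $\sqrt{A\log n}\le\sqrt{c_r}\,F_0/c_1$. Choose $c_r$ so that $C_0\sqrt{c_r}/c_1\le3^{-10}/4$. Then
$$\mathcal R_j=\{z:T(\sqrt Nz)>3^{-10}F_0/2\}$$
has the required properties. ∎

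## Appendix D: Proof of Lemma 5

**1. Conditioning on part of a model.** For $S\subseteq M\in\mathfrak M_j$, put $s=|S|$ and
$$L_S=E[B_M(g)\mid z,(u_l)_{l\in S}],$$
so that $L_\emptyset=1$. By rotation invariance, $L_S$ is a function of $\mathcal B_S$ and does not depend on $M$. It is therefore the likelihood ratio between the laws of $\mathcal B_S$ under $Q_{M,g}$ and $P$.

For $Y\sim N(0,\Sigma)$, the variables $|H_SY|^2$ and $|(I-H_S)Y|^2$ are independent. They are distributed as $\lambda\chi^2_s$ and
$$W=\lambda\chi^2_{j-s}+\frac\lambda{1+g}\chi^2_{N-j}=\lambda\Lambda\chi^2_{N-s},\qquad\Lambda=V+\frac{1-V}{1+g}.$$
Here $V\sim\operatorname{Beta}((j-s)/2,(N-j)/2)$ is independent of $\chi^2_{N-s}$, and $V=0$ if $s=j$. Given $\Lambda$, the law of $\mathcal B_S$ is its law under $Q_{S,g'}$ with $1+g'=1/\Lambda$. Hence
$$L_S=E_\Lambda\big[\Lambda^{s/2}\{1-(1-\Lambda)(1-\mathcal B_S)\}^{-N/2}\big].\tag{21}$$

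**2. Moment bounds.** Fix $\theta,\eta'>0$ and put $\alpha=1+\theta$. We claim that, for regular pairs with $\lambda\le1+1/\theta-\eta'$,
$$EL_S^\alpha\le\begin{cases}C^s,&s\le cn,\\(Cn^{3/4})^s,&cn<s\le j.\end{cases}\tag{22}$$
Note that $j/n$ is bounded below, by (4).

By Jensen's inequality, $EL_S^\alpha\le J_1J_2$. Here $J_1$ and $J_2$ are the integrals $\int f_1^\alpha f_0^{-\theta}$ for the densities of $(\lambda\chi_s^2,\chi_s^2)$ and of $(W,\chi^2_{N-s})$, respectively. For the pair $(\omega\chi_d^2,\chi^2_d)$, this integral is
$$\{\omega^\theta(\alpha-\theta\omega)\}^{-d/2}.\tag{23}$$
Since $\alpha-\theta\lambda\ge\theta\eta'$, we have $J_1\le C^s$.

*The case $s\le cn$.* Let $\bar w=EW=N-\lambda s$. For $\beta<1/(2\lambda)$, convexity of $\omega\mapsto-\log(1-2\beta\omega)$ gives
$$Ee^{\beta W}\le(1-2\beta\lambda)^{-\bar w/(2\lambda)}.$$
After exponential tilting by $\beta$, $W$ has an independent summand $\lambda\chi^2_{j-s}/(1-2\beta\lambda)$. For small $c$, the tilted density is therefore at most $C(1-2\beta\lambda)/\sqrt n$.

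Choose $1-2\beta\lambda=1/u$, and write $D(u)=u-1-\log u$. We obtain the first bound below. The second is Stirling's formula for the $\chi^2_{N-s}$ density:
$$f_1(\bar wu)\le\frac C{u\sqrt n}\,e^{-\bar wD(u)/(2\lambda)},\qquad f_0(\bar wu)\ge\frac{C^{-s}}{u\sqrt n}\,u^{(\lambda-1)s/2}e^{-\bar wD(u)/2}.$$
Put $K=(\alpha/\lambda-\theta)\bar w/2\asymp n$ and $d=\theta(\lambda-1)s/2\le s/2$. For small $c$ we have $d\le K/2$, and
$$J_2\le C^s\sqrt n\int_0^\infty e^{-KD(u)}u^{-d-1}\,du=C^s\sqrt n\,\frac{e^K\,\Gamma(K-d)}{K^{K-d}}\le C^s.$$

*The case $s>cn$.* Minkowski's inequality and (23) give
$$J_2^{1/\alpha}\le C^n\,E\Lambda^{-\theta(N-s)/(2\alpha)}.$$
The condition $\theta(\lambda-1)<1$ says that $\theta(N-j)<j+N/g$. Thus $\theta(N-s)/\alpha\le j-s+(s+N/g)/\alpha$. Since $1\ge\Lambda\ge\max\{V,1/(1+g)\}$, the last expectation is at most
$$(1+g)^{1/2+(s+N/g)/(2\alpha)}\,EV^{-(j-s-1)_+/2}.$$
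The moment of $V$ is one if $j-s\le1$. Otherwise it is the ratio of beta functions $\mathrm B(\frac12,\frac{N-j}2)/\mathrm B(\frac{j-s}2,\frac{N-j}2)\le C^n$. As $(1+g)^{1/g}\le e$ and $g\le n^{3/2}$, we get $J_2\le C^nn^{3s/4}$. This proves (22).

**3. Proof of (ii).** We use a fractional moment argument familiar from channel resolvability (Hayashi, 2011). Choose $\theta\in(0,1)$ with $b-\eta<1+1/\theta<b$, and put $p=j/k$. Write $\bar B=\bar B_j(g)$ and fix $M\in\mathfrak M_j$.

A uniform $M'\in\mathfrak M_j$ satisfies $M'\cap M=S$ with probability at most $p^s$. So
$$E[\bar B\mid z,(u_l)_{l\in M}]\le\sum_{S\subseteq M}p^sL_S.$$
Symmetry, Jensen's inequality and subadditivity of $w\mapsto w^\theta$ give
$$E\bar B^\alpha=E[B_M(g)\bar B^\theta]\le\sum_{S\subseteq M}p^{s\theta}EL_S^\alpha\le1+\sum_{s=1}^j\frac{(jp^\theta)^s}{s!}EL_S^\alpha.$$
Now $jp^\theta\to0$, so (22) shows that the last sum tends to zero.

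Finally, $E\bar B=1$, and $w^\alpha-1-\alpha(w-1)\ge c\min\{|w-1|,|w-1|^2\}$ for $w\ge0$. Hence $E|\bar B-1|\to0$.

**4. Proof of (i).** We may assume $k\ge n^2/\log n$ and, by rotation invariance, regard $z$ as fixed. The variables $\xi_l=z'u_l$ are independent and standard normal. With $p=j/k$, put
$$\phi_l=\lambda^{-1/2}e^{(1-1/\lambda)\xi_l^2/2},\qquad\Phi_S=\prod_{l\in S}\phi_l,\qquad\bar\Phi=\prod_{l=1}^k\{1+p(\phi_l-1)\}.$$
We show that $\bar B=\bar B_j(g)$ is close to $\bar\Phi$. Since $\lambda\le2-\eta$, there is $\alpha>2$ for which (22) holds and $E\Phi_S^\alpha\le C^s$. The same bounds hold for $\alpha=2$.

Let $\mathcal P_S$ be the orthogonal projections of the Hoeffding decomposition with respect to the independent columns $u_l$. Then
$$\mathcal P_S\bar B=p^sq_s\mathcal P_SL_S,\qquad \mathcal P_S\bar\Phi=p^s\mathcal P_S\Phi_S,$$
where $p^sq_s$ is the fraction of $\mathfrak M_j$ that contains $S$. We have $1-s^2/j\le q_s\le1$, and we read $q_sL_S$ as zero for $s>j$. Therefore
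$$E(\bar B-\bar\Phi)^2\le\sum_{s=1}^k\frac{(j^2/k)^s}{s!}\,E(q_sL_S-\Phi_S)^2.\tag{24}$$
By (22), the terms with $s>\log^2n$ have a negligible sum.

For $s\le\log^2n$, let $U$ have columns $u_l$, $l\in S$. Let $\mathcal G$ be the event that $|\xi_S|^2\le\log^3n$ and $\|U'U/N-I\|\le n^{-1/3}$. Its complement has probability at most $e^{-c\log^3n}$. On $\mathcal G$,
$$N(1-\mathcal B_S)=N\xi_S'(U'U)^{-1}\xi_S=|\xi_S|^2\{1+O(n^{-1/3})\},$$
and the integrand in (21) is at most $e^{\log^3n}$. Also $|\Lambda-1/\lambda|\le n^{-1/3}$ except with probability $e^{-cn^{1/3}}$. Thus (21) gives $L_S=\Phi_S\{1+O(n^{-1/4})\}$ on $\mathcal G$.

On the complement of $\mathcal G$, use Hölder's inequality and the moments of order $\alpha>2$. We find $E(q_sL_S-\Phi_S)^2\le C^sn^{-1/2}$, and (24) yields
$$E(\bar B-\bar\Phi)^2\le2n^{-1/2}e^{Cn^2/k}.$$

Since $1/(1+w)\le1-w+2w^2$ for $w\ge-1/2$, we also have $E\bar\Phi^{-1}\le e^{Cn^2/k}$. Take $k\ge10Cn^2/\log n$, so that $e^{Cn^2/k}\le n^{1/10}$. Markov's inequality gives
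$$\Pr(\bar\Phi<2n^{-1/8})\le2n^{-1/40},\qquad\Pr(|\bar B-\bar\Phi|>n^{-1/8})\le2n^{-3/20}.$$
This proves (i). ∎
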